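# The Interaction Cost of Polynomial-Time Hybrid Inverse Reinforcement Learning with Softmax Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Model-based hybrid inverse reinforcement learning fits its dynamics model to both expert and learner data. When the model class is well specified and demonstrations are plentiful, the learner's data is statistically redundant, because pessimism matches the expert offline. Interaction is then a price paid for efficient computation. We determine this price, up to polylogarithmic factors, for softmax dynamics with horizon $H$ and a $d$-dimensional parameter of polynomially bounded norm $B$.

Assume that learning with errors is subexponentially hard and that $H\ge\mathrm{polylog}(d)$. Then every polynomial-time learner has worst-case regret at least $Hd/\mathrm{polylog}(d)$ relative to the expert over $T\ge d$ episodes. It also needs $\min\{H,d\}/\mathrm{polylog}(d)$ policy deployments. These bounds hold with a known reward, any polynomial number of demonstrations, and efficient model fitting and planning.

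Conversely, given an efficient planner and polynomially many demonstrations (roughly quadratic in $T$), a new algorithm has expected regret $O(Hd\log(2dB))$, independent of $T$. For these models, the $1/\sqrt T$ guarantee of hybrid inverse RL therefore improves to $1/T$, and in polynomial time it improves no further.

## 1. Introduction

An imitation learner only has to do as well as its demonstrator. Ren et al. (2024) turn this observation into a reduction from inverse reinforcement learning (IRL) to RL with small *expert-relative regret*. Their model-based algorithm, `HyPER`, repeatedly plans in a model, deploys the resulting policy, and refits the model on learner and expert data. Their Lemma 3.5 bounds its average expert-relative regret by
$$(\bar\epsilon_\pi+2\sqrt{\bar\epsilon_M})H^2,$$
where $\bar\epsilon_\pi$ and $\bar\epsilon_M$ are the average regrets of planning and model fitting. Even with perfect planning and bounded cumulative model regret, this bound decays as $1/\sqrt T$ in the number of rounds.

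Information theory cannot explain why any of this interaction is needed. With a well-specified model class, a learner can maximize its worst-case value over all models that fit the demonstrations, and match the expert without entering the environment. Ren et al. set such pessimism aside as intractable. This leaves a quantitative question: *how much interaction does a polynomial-time learner need in order to match the expert?*

We answer it for softmax dynamics. Here the log loss is convex, so the gradient step that `HyPER` takes on its model really is a no-regret update.

The answer comes from separating two kinds of model error. A model can slightly misjudge the odds of outcomes that it considers plausible, or it can wrongly rule an outcome out. A confidence ellipsoid built from demonstrations controls the first kind. The second kind can hide behind a cryptographic problem, but each occurrence reveals a linear inequality on the parameters. In short, ***an efficient learner needs interaction only to discover which outcomes can happen, and this costs about one failed episode per parameter.***

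We make three contributions.

**1. We prove a lower bound on episodes.** Under subexponential learning with errors (LWE), and for $H\ge\mathrm{polylog}(d)$, every polynomial-time learner that plays $T$ episodes has worst-case imitation gap at least $\frac H5\min\{1,d/(T\,\mathrm{polylog}\,d)\}$. With unbounded computation, no episodes are needed.

**2. We prove that interaction must be sequential.** Under the same conditions, a learner needs $\min\{H,d\}/\mathrm{polylog}(d)$ deployments, even if each collects polynomially many episodes.

**3. We give a matching algorithm, `HyCut`.** Given an efficient planner and polynomially many demonstrations, it has expected expert-relative regret $O(Hd\log(2dB))$ and makes $O(d\log(2dB))$ deployments in expectation. The expert may be arbitrary, and no resets are used.

## 2. Related Work

**Hybrid Training and Pessimism.** Fitting a model to offline and on-policy data goes back to Ross and Bagnell (2012), and was developed by Vemula et al. (2023) and Ren et al. (2024). Chang et al. (2021) and Uehara and Sun (2022) show that model-based pessimism succeeds offline, and our Proposition 3.3 is an instance of their argument. Kolev et al. (2024) combine hybrid training with an ensemble penalty. `HyCut` also combines interaction with a cheap form of pessimism.

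**Interaction Complexity of Imitation.** The model-based algorithm of Li et al. (2026) uses order $\varepsilon^{-2}$ episodes for accuracy $\varepsilon$ in the worst case. Zhou et al. (2026) obtain $\varepsilon^{-1}$ for a regularized objective, which does not imply that rate for the imitation gap. Without demonstrations, regret bounds for softmax dynamics grow as $\sqrt T$ (Hwang and Oh, 2023; Boudart et al., 2026).

The interaction lower bounds that we know of are information-theoretic. They withhold the expert's actions (Moulin et al., 2025), vanish as demonstrations accumulate (Li et al., 2026), or rely on misspecification (Espinosa-Dice et al., 2025). By Proposition 3.3, no information-theoretic bound is possible in our setting. Huang et al. (2022) prove deployment lower bounds for RL by revealing one layer at a time. We enforce the same pattern cryptographically, although the expert has demonstrated every layer.

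**Computational Hardness.** Golowich et al. (2024) separate exploration from regression, and Rohatgi et al. (2025) give barriers for misspecified imitation. Closest in spirit to our lower bound, Kalai and Kanade (2021) show that deciding where to trust a classifier under covariate shift can be as hard as learning DNF, even when fitting the classifier is easy. We use the encryption method of Kearns and Valiant (1994), and the observation of Klivans and Sherstov (2009) that lattice decryption decomposes into low-degree threshold tests.

**Algorithmic Ingredients.** `HyCut` borrows halting states from Kidambi et al. (2020), ellipsoidal pessimism from Jin et al. (2021), and curvature weighting from Faury et al. (2020). Its mix of abstention and mistakes resembles the online model of Sayedi et al. (2010).

## 3. The Price of Tractability

### 3.1 Softmax Dynamics and Expert-Relative Regret

We consider an MDP with horizon $H$ whose states include the time step. We write $x=(s,a)$ for a state-action pair.

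**Definition 3.1 (Softmax MDP).** At $x$, the environment draws an outcome $y\in[K]$ from $p_{w^\star}(\cdot\mid x)$, where
$$p_w(y\mid x)\propto\exp\langle w,\phi(x,y)\rangle .$$
It then draws the next state from $G(\cdot\mid x,y)$. The learner can efficiently evaluate the features $\phi(x,y)\in\mathbb R^d$, which have Euclidean norm at most $1/2$. It can also efficiently sample $G$ and the initial distribution. Only $w^\star$ is unknown, and $\|w^\star\|\le B$ for a known $B\ge1$.

Deterministic $G$ gives the usual multinomial logistic MDP. Trajectories record $(x_h,y_h)_{h\le H}$, and demonstrations are independent trajectories of an expert $\pi_E$. Let $\mu$ be the law of $x_h$ under the expert, for $h$ uniform in $[H]$.

Let $\mathcal F_r$ be a finite class of efficiently computable rewards with values in $[0,1]$, and let $J(\pi,f)$ be the expected return. For a learner that plays $\pi_t$ in episode $t$, define
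$$\mathsf{Gap}(\pi)=\max_{f\in\mathcal F_r}\big[J(\pi_E,f)-J(\pi,f)\big],\qquad \mathsf{Reg}(T)=\sum_{t=1}^T\mathsf{Gap}(\pi_t).$$
The quantity $\mathsf{Reg}(T)$ bounds the expert-relative regret of Ren et al. for every reward sequence in the convex hull of $\mathcal F_r$. The two are equal when there is one reward. The uniform mixture of $\pi_{1:T}$ has gap at most $\mathsf{Reg}(T)/T$.

Policies are randomized programs that may use the history of the current episode. A *deployment* is a run of consecutive episodes played by one policy.

Like `HyPER`, our algorithm plans inside a model. A *halting model* replaces $p_{w^\star}$ by an efficiently computable rule $\hat p$ with $\sum_y\hat p(y\mid x)\le1$. With the remaining probability, the episode stops and earns nothing further. We write $J_{\hat p}$ for returns in this model.

**Definition 3.2 (Planner).** A planner receives a halting model $\hat p$, a reward $f$ in the convex hull of $\mathcal F_r$, and $\delta>0$. In time polynomial in its input size and $1/\delta$, it returns an efficient policy $\pi$. With probability at least $1-\delta$, this policy satisfies $J_{\hat p}(\pi,f)\ge J_{\hat p}(\pi_E,f)-\delta$.

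Call an MDP *finite-mode* if it has polynomially many actions and each $G(\cdot\mid x,y)$ is a known member of a polynomial-size list of distributions. The state space may still be exponentially large. Such MDPs always have a planner: run backward induction, and estimate the mean value of each listed distribution by sampling.

**Proposition 3.3.** *In every softmax MDP, a computationally unbounded learner achieves expected gap at most $\varepsilon$ from $\mathrm{poly}(d,H,\log B,\log|\mathcal F_r|,1/\varepsilon)$ demonstrations and no interaction.* (Proof in Appendix A.2.)

### 3.2 A Lower Bound for Polynomial-Time Learners

**Assumption 3.4 (Subexponential LWE).** There is $\gamma>0$ such that the following holds for all large $\lambda$. Take dimension $\lambda$, a prime modulus $q\in[\lambda^4,2\lambda^4]$, and discrete Gaussian noise of width $2\sqrt\lambda$. No circuit of size $2^{\lambda^\gamma}$ distinguishes $\lambda^2$ LWE samples from uniform with advantage $2^{-\lambda^\gamma}$.

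We use this assumption only through the public-key bit encryption of Regev (2009). We condition its key noise to have magnitude at most $\lambda$. This changes the key distribution by $2^{-\Omega(\lambda)}$ and makes decryption always correct. The scheme then has two properties.

- **Decryption.** Secret keys $\sigma$ and ciphertexts $(c_0,\dots,c_\lambda)$ have entries in $\{0,\dots,q-1\}$. The plaintext is a known function $\mathsf{Dec}(u)$ of the integer
$$u=c_0-\sum_{i=1}^\lambda\sigma_ic_i\in I:=\{-\lambda q^2,\dots,q\}.$$
- **Security.** After decreasing $\gamma$, circuits of size $2^{\lambda^\gamma}$ that hold the public key distinguish encryptions of $0$ and $1$ with advantage at most $2^{-\lambda^\gamma}$.

**Theorem 3.5 (Lower Bound).** *Under Assumption 3.4 there is a constant $C$ such that the following holds for every constant $k$ and all sufficiently large $d$. Put $\Delta=(\log d)^C$ and let $\Delta\le H\le d^k$. Consider any learner that may request demonstrations freely, and that runs in time $d^k$, as do its policies.*

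*In each case below there is a finite-mode softmax MDP, with two actions, $K=2$, $B=d$, one reward and a deterministic expert, on which the stated bound holds for the learner's output $\hat\pi$.*

1. *If the learner plays at most $T$ episodes, then*
$$\mathbb E\,\mathsf{Gap}(\hat\pi)\ge\frac H5\min\Big\{1,\frac d{\Delta T}\Big\}.$$
*Taking $\hat\pi$ to be the mixture of $T$ played policies gives $\mathbb E\,\mathsf{Reg}(T)\ge\frac H5\min\{T,d/\Delta\}$.*
2. *If it makes at most $\min\{H,d\}/\Delta$ deployments in expectation, then $\mathbb E\,\mathsf{Gap}(\hat\pi)\ge H/5$.*
3. *If it plays at most $d/\Delta$ episodes, each starting from any state it chooses, then $\mathbb E\,\mathsf{Gap}(\hat\pi)\ge H/5$.*

The expert in our construction decrypts a ciphertext at every step. A single logistic unit need not represent decryption. It only has to punish a wrong answer at one value of $u$, and repeating this test many times catches any policy that cannot decrypt.

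**Construction.** Set
$$\lambda=\lceil(\log d)^{2/\gamma}\rceil,\qquad L=4\lambda|I|,\qquad d_0=L(\lambda+3)^2.$$
Choose $C$ so that $\Delta\ge8d_0$ for large $d$. *Negligible* means $d^{-\omega(1)}$, so both $2^{-\lambda^\gamma}$ and $e^{-\lambda}$ are negligible.

The MDP has $U$ lanes, each a sequence of $V$ gates, with $UVd_0\le d$ and $VL\le H/2$. With probability $\alpha$, an episode starts at the beginning of a uniformly random lane. Otherwise it starts at an absorbing goal. Finishing a lane also leads to the goal. The reward is $1$ at the goal and $0$ elsewhere.

Each gate $j$ lasts $L$ steps and has an independent key pair. Its $i$-th step has a hidden *trap* $\theta_{j,i}$, drawn independently and uniformly from $I$. At that step, the state shows the position $(j,i)$ and a fresh encryption of a uniform bit. The agent picks $a\in\{0,1\}$. The outcome is either *safe*, which advances the agent, or *crash*, which leads to an absorbing failure state. With $\theta=\theta_{j,i}$, the log-odds of a crash are
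$$\lambda\Big(1-2(u-\theta)^2-2\big(a-1+\mathsf{Dec}(\theta)\big)^2\Big).\tag{1}$$
Say that the trap is *sprung* if $u=\theta$ and $a\ne\mathsf{Dec}(u)$. Expression (1) equals $\lambda$ in that case and is at most $-\lambda$ otherwise. The expert plays $a=\mathsf{Dec}(u)$ and never springs a trap.

This is a softmax MDP. Expression (1) is a quadratic form in $z=(1,c_0,\dots,c_\lambda,a)$ with coefficients of size $\mathrm{poly}(\lambda)$. Give each position its own block of $(\lambda+3)^2$ coordinates, and in that block set
$$\phi(x,\text{crash})=\frac{zz^\top}{2(\lambda+3)q^2}.$$
All other features are zero, and outcomes outside gates are ignored. Then $\|w^\star\|\le\sqrt d\,\mathrm{poly}(\lambda)\le d$.

The sampler $G$ needs only the public keys. It has one distribution for each position and for each absorbing state at each time, so the MDP is finite-mode. Planning and likelihood maximization therefore both take polynomial time.

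Regard one evaluation episode of $\hat\pi$ as an additional, final deployment. Probabilities below include the random keys and traps.

**Lemma 3.6.** *Fix a gate $j$ and indices $r,e$. The following event has negligible probability: no deployment before the $r$-th visits gate $j$, and the $e$-th episode of the $r$-th deployment starts from the initial distribution and passes gate $j$.* (Proof in Appendix A.3.)

*Proof of Theorem 3.5.* Let $P$ be the probability that the evaluation episode finishes its lane, given that it starts in one. The expert finishes with probability at least $1-He^{-\lambda}$, and finishing is worth $H-VL\ge H/2$. Hence $P\le1/2+o(1)$ implies $\mathbb E\,\mathsf{Gap}(\hat\pi)\ge\alpha H/5$ on average over keys and traps, and so for some fixed choice of them. We bound $P$ in each case.

*Part 1.* Take $V=1$, $U=\lfloor d/d_0\rfloor\ge2d/\Delta$, and $\alpha=\min\{1,U/(2T)\}$, with $\alpha=1$ if $T=0$. The evaluation lane was entered during training with probability at most $\alpha T/U\le1/2$. By Lemma 3.6, passing an unvisited lane has negligible probability. This remains negligible after conditioning on starting in a lane, because $\alpha\ge d^{-k}$.

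*Part 2.* Take $U=\alpha=1$ and $V=\lfloor\min\{H,d\}/(2d_0)\rfloor\ge2\min\{H,d\}/\Delta$. Apply Lemma 3.6 with a union bound over the polynomially many triples $(j,r,e)$. Except with negligible probability, no gate is passed during the first deployment that visits it. By induction, gate $j$ is then not passed before deployment $j+1$. So evaluation succeeds only after at least $V$ training deployments, which has probability at most $1/2$ by Markov's inequality.

*Part 3.* Take $U$ and $V$ as in Part 1, and $\alpha=1$. Each episode visits at most one lane, wherever it starts. So at least half the lanes are unvisited, and Lemma 3.6 applies to the evaluation episode. ∎

### 3.3 `HyCut`: Constant Expert-Relative Regret

`HyCut` keeps two parameter vectors. An offline estimate $\bar w$ supplies the odds between plausible outcomes. An online vector $\hat w$ decides which outcomes are plausible. Write
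$$\psi(x,y,y')=\phi(x,y)-\phi(x,y'),$$
so that $\|\psi\|\le1$ and $\langle w,\psi(x,y,y')\rangle=\log\frac{p_w(y\mid x)}{p_w(y'\mid x)}$. For $T\ge2$, set
$$\Lambda=2\big(1+\log T+d\log(3Bnd)\big),\qquad\beta=15B\sqrt\Lambda,\qquad\tau=1+\log(KHT),$$
where $n$ is the least positive integer with $n\ge5K^3H^2T^2\beta^2d$.

**Offline phase.** We use three disjoint sets of demonstrations.

First, estimate each $J(\pi_E,f)$ by its average $v_f$ over $\lceil T^2\log(2|\mathcal F_r|T)\rceil$ demonstrations. By Hoeffding's inequality, all these estimates are accurate to $H/T$ with probability at least $1-1/T$.

Second, keep one uniformly random step from each of $n$ demonstrations, and let $\ell(w)$ be the log-likelihood of their outcomes. Maximize this concave function over the ball of radius $B$ to within $1$. Round the coordinates toward zero to multiples of $1/(nd)$, and call the result $\bar w$. Write $\bar p=p_{\bar w}$ and $p^\star=p_{w^\star}$, and define
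$$\bar m(x,y,y')=\min\{\bar p(y\mid x),\bar p(y'\mid x)\}.$$
Define $m^\star$ from $p^\star$ in the same way.

Third, draw $x_1,\dots,x_n\sim\mu$ from $n$ more demonstrations, along with independent uniform pairs $(y_i,y_i')\in[K]^2$. Let $z_i$ be the value of $\sqrt{\bar m}\,\psi$ at $(x_i,y_i,y'_i)$. Set
$$\Sigma=\mathrm{Id}+\sum_{i=1}^nz_iz_i^\top,\qquad\omega(x,y,y')=\beta\,\|\psi(x,y,y')\|_{\Sigma^{-1}}.$$

The next lemma says that the widths $\omega$ are valid, and that the expert rarely faces two likely outcomes whose odds are uncertain.

**Lemma 3.7.** *Let $\rho=\mathbb E_{x\sim\mu}\sum_{y,y'}m^\star\min\{1,\omega^2\}$. There is an event $\mathcal E$, determined by the offline phase and of probability at least $1-2/T$, on which $|\langle\bar w-w^\star,\psi\rangle|\le\omega$ everywhere. Moreover, $\mathbb E[\rho\mathbf 1_{\mathcal E}]\le1/(KH^2T^2)$.* (Proof in Appendix A.4.)

**Online phase.** Given $\hat w$, define the plausible outcomes at $x$ by
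$$Y(x)=\{y:\langle\hat w,\psi(x,y,y')\rangle>-\tau\text{ for all }y'\}.$$
This set contains the most likely outcome under $\hat w$, so it is nonempty. The model is
$$\hat p(y\mid x)=\frac{\mathbf 1\{y\in Y(x)\}}{\sum_{y'\in Y(x)}\exp\big(\omega(x,y,y')-\langle\bar w,\psi(x,y,y')\rangle\big)}.\tag{2}$$
With $\omega=0$, this would be $\bar p$ conditioned on $Y(x)$. Since $\omega\ge0$, it is a halting model.

Two kinds of observed step $(x,y)$ trigger an update.

- A *surprise* has $y\notin Y(x)$. Its witness is any $y'$ with $\langle\hat w,\psi(x,y,y')\rangle\le-\tau$.
- A *doubt* has $y\in Y(x)$ and $\omega(x,y,y')>1$ for some witness $y'\in Y(x)$.

In both cases the *cut* is $g=\psi(x,y,y')$, which is nonzero. Call it *valid* if $\langle g,w^\star-\hat w\rangle\ge1$. Lemma A.2 gives an update rule for $\hat w$ under which
$$\#\text{cuts}\le Q\,(1+\#\text{invalid cuts}),\qquad Q=O\big(\min\{B^2,\ d\log(2dB)\}\big).\tag{3}$$

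> **Algorithm 1: Hybrid Imitation with Cuts (`HyCut`)**
>
> Run the offline phase and initialize $\hat w$. For $t=1,\dots,T$:
>
> 1. If $t=1$ or the last round made a cut, form (2) and compute $\pi_t$ by imitation inside this model (Lemma A.3). Otherwise keep $\pi_t=\pi_{t-1}$.
> 2. Play one episode with $\pi_t$, and draw one fresh demonstration.
> 3. If the episode contains a surprise, or the demonstration contains a surprise or a doubt, update $\hat w$ with one such cut.
>
> Return the uniform mixture of $\pi_{1:T}$.

The usual simulation lemma charges the learner for its total variation error, which is the source of the square root in `HyPER`'s bound. Model (2) charges it only for surprises.

**Lemma 3.8.** *On $\mathcal E$, for every $\hat w$, policy $\pi$ and reward $f$,*
$$J(\pi,f)\ge J_{\hat p}(\pi,f)-H\Pr\nolimits_\pi[\text{surprise}],$$
$$J_{\hat p}(\pi_E,f)\ge J(\pi_E,f)-H\Pr\nolimits_{\pi_E}[\text{surprise or doubt}]-7H^2\sqrt{K\rho}.$$
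*Both probabilities refer to a whole episode in the true MDP.* (Proof in Appendix A.5.)

**Theorem 3.9 (`HyCut` Performance Bound).** *Consider any softmax MDP with a planner, any expert, and $T\ge2$. `HyCut` uses $\tilde O(K^3B^2d^2H^2T^2+T^2\log|\mathcal F_r|)$ demonstrations and $\mathrm{poly}(d,B,K,H,T,|\mathcal F_r|)$ arithmetic operations and planner calls. With $Q$ as in (3),*
$$\mathbb E\,\mathsf{Reg}(T)\le(22Q+14)H,$$
*and the expected number of deployments is at most $11Q+3$.*

*Proof.* We first count invalid cuts. A surprise has $\langle\hat w,g\rangle\le-\tau$. If its cut is invalid, then $\langle w^\star,g\rangle<1-\tau$, and so $p^\star(y\mid x)<1/(KHT)$. A step draws such an outcome with probability at most $1/(HT)$. The online phase observes $2HT$ steps, so these cuts number at most $2$ in expectation.

A doubt has $y'\in Y(x)$, so $\langle\hat w,g\rangle<\tau$. If its cut is invalid, then $\langle w^\star,g\rangle<\tau+1$. Thus
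$$p^\star(y\mid x)\le e^{\tau+1}m^\star(x,y,y')\quad\text{for some $y'$ with }\omega(x,y,y')>1.$$
This condition does not involve $\hat w$. Given the offline phase, the expected number of such steps in $T$ demonstrations is at most $THe^{\tau+1}\rho=e^2KH^2T^2\rho$. By Lemma 3.7 and (3),
$$\mathbb E[\#\text{cuts}\cdot\mathbf 1_{\mathcal E}]\le Q(1+2+e^2)\le11Q.$$
The complement of $\mathcal E$ adds at most $2$ expected cuts. There is at most one more deployment than there are cuts, which proves the deployment bound.

Given the history and $\pi_t$, let $a_t$ be the probability that episode $t$ contains a surprise. Let $b_t$ be the probability that demonstration $t$ contains a surprise or a doubt. Each is at most the conditional probability of a cut in round $t$, so
$$\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_t(a_t+b_t)\Big]\le22Q.$$

With probability at least $1-4/T$, the event $\mathcal E$ holds, every $v_f$ is accurate, and every use of Lemma A.3 succeeds. In that case, Lemmas 3.8 and A.3 give, for every $f$,
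$$\begin{aligned}J(\pi_E,f)-J(\pi_t,f)&\le v_f-J_{\hat p}(\pi_t,f)+Ha_t+H/T\\&\le\max_{f'}\big[v_{f'}-J_{\hat p}(\pi_E,f')\big]+Ha_t+2H/T\\&\le H(a_t+b_t)+7H^2\sqrt{K\rho}+3H/T.\end{aligned}$$
Sum over $t$ and take expectations. The three terms contribute at most $22QH$, $7H$ (by Jensen's inequality and Lemma 3.7), and $3H$. The failure event contributes at most $4H$. ∎

### 3.4 How Much Room Is Left?

The table compares guarantees for softmax MDPs with a planner and polynomially many demonstrations. It takes $B=d$, $T\ge d$ and $H\ge\Delta$, with all parameters polynomial in $d$.

| Learner | Worst-case gap after $T$ episodes |
|---|---|
| Unbounded computation | Any inverse polynomial, without interaction |
| `HyPER`, model term in its guarantee | $2H^2\sqrt{\bar\epsilon_M}$ |
| `HyCut` | $O(Hd\log d/T)$ |
| Any polynomial-time learner, under Assumption 3.4 | $\Omega(Hd/(T\,\mathrm{polylog}\,d))$ |

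The last two rows agree in $H$, $d$ and $T$ up to $\mathrm{polylog}(d)$. When $H\ge d$, the deployment bounds agree as well. For finite-mode MDPs, which include the hard instances, the upper bound needs no oracle. Part 3 of Theorem 3.5 shows that resets, as used by Swamy et al. (2023), cannot remove the need for roughly $d$ episodes.

The hard expert lies in a known class of at most $e^d$ efficient policies, indexed by the secret keys. Behavioral cloning is therefore statistically easy on these instances. Theorem 3.5 implies that it is computationally hard, even though fitting the dynamics is a convex problem.

## 4. Conclusion

For softmax dynamics with a planner and plentiful demonstrations, constant expert-relative regret is achievable in polynomial time. Under subexponential LWE, and for horizons that are at least polylogarithmic, the constant cannot be much smaller than $Hd$. Three questions remain open. We have not optimized the number of demonstrations. Our deployment bounds do not meet when $H\ll d$. Finally, the upper bound uses the softmax form of the true dynamics, and we do not know which other model classes admit the $1/T$ rate.

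## A. Proofs

### A.1 Supporting Lemmas

Let $\Gamma$ be the set of points in the ball of radius $B$ whose coordinates are multiples of $1/(nd)$. Then $|\Gamma|\le(3Bnd)^d$. Rounding toward zero moves a point by at most $1/n$. Since $\log p_w(y\mid x)$ is $1$-Lipschitz in $w$, rounding changes $\ell$ by at most $1$. Define
$$D_w(x)=\sum_y\Big(\sqrt{p_w(y\mid x)}-\sqrt{p^\star(y\mid x)}\Big)^2 .$$

**Lemma A.1 (Likelihood Bound; cf. Zhang, 2006).** *For any $n$ and $T\ge2$, with probability at least $1-1/T$, every $w\in\Gamma$ satisfies*
$$n\,\mathbb E_\mu D_w\le\ell(w^\star)-\ell(w)+\Lambda-2.$$

*Proof.* Independence gives
$$\mathbb E\,e^{(\ell(w)-\ell(w^\star))/2}=(1-\mathbb E_\mu D_w/2)^n\le e^{-n\mathbb E_\mu D_w/2}.$$
Apply Markov's inequality and a union bound, and use $2\log(|\Gamma|T)\le\Lambda-2$. ∎

**Lemma A.2 (Cuts).** *There is a polynomial-time update rule for $\hat w$ that satisfies (3).*

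*Proof.* It suffices to give a rule whose first $Q$ cuts cannot all be valid, and to restart it after every $Q$ cuts. We use the better of two rules.

The perceptron starts at $0$ and sets $\hat w\leftarrow\hat w+g$. A valid cut decreases $\|w^\star-\hat w\|^2$ by at least $2-\|g\|^2\ge1$. So $Q=\lfloor B^2\rfloor+1$ works.

The cutting-plane method of Vaidya (1996) has the following guarantee. Suppose each proposal $\hat w$ is answered by a halfspace $\{w:\langle g,w-\hat w\rangle\ge0\}$ that contains a fixed unit ball inside $[-B-1,B+1]^d$. Then at most $O(d\log(2dB))$ proposals can be answered, and each takes polynomial time. The halfspace of a valid cut contains the unit ball around $w^\star$, so this guarantee applies. ∎

**Lemma A.3 (Imitation Inside a Model; cf. Syed and Schapire, 2007; Ren et al., 2024).** *Given a planner and a halting model $\hat p$, one can compute in polynomial time a policy $\pi$ such that, with probability at least $1-1/T^2$,*
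$$\max_f\big[v_f-J_{\hat p}(\pi,f)\big]\le\max_f\big[v_f-J_{\hat p}(\pi_E,f)\big]+H/T.$$

*Proof.* Run Hedge over $\mathcal F_r$ for $O(T^2\log(2|\mathcal F_r|))$ rounds. In round $i$, Hedge chooses a distribution $\nu_i$. The planner returns $\pi^i$ for the reward $\mathbb E_{f\sim\nu_i}f$, with error at most $H/(2T)$. Give Hedge the gains $v_f-J_{\hat p}(\pi^i,f)$, estimated to within $H/(8T)$ by simulated rollouts. Polynomial effort makes all calls and estimates succeed with probability at least $1-1/T^2$.

With enough rounds, Hedge has average regret at most $H/(4T)$ on the estimates, and so at most $H/(2T)$ on the true gains. For the mixture $\pi$ of the $\pi^i$,
$$\begin{aligned}\max_f[v_f-J_{\hat p}(\pi,f)]&\le\operatorname{avg}_i\mathbb E_{\nu_i}[v_f-J_{\hat p}(\pi^i,f)]+\tfrac H{2T}\\&\le\operatorname{avg}_i\mathbb E_{\nu_i}[v_f-J_{\hat p}(\pi_E,f)]+\tfrac HT.\end{aligned}$$
The last average is at most the maximum over $f$. ∎

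### A.2 Proof of Proposition 3.3

Treat $T$ as an accuracy parameter, take $n\ge H^2T^2\Lambda$, and form $v_f$ and $\ell$ as in Section 3.3. Let
$$W=\{w\in\Gamma:\ell(w)\ge\max\nolimits_\Gamma\ell-\Lambda\}.$$
Write $J_w$ for returns under $p_w$. Output a policy that maximizes $\min_{w\in W,f}[J_w(\pi,f)-v_f]$ to within $H/T$.

Suppose that Lemma A.1 holds and the $v_f$ are accurate, which has probability at least $1-2/T$. Then $\max_\Gamma\ell\le\ell(w^\star)+\Lambda-2$, so the rounding $w^\circ$ of $w^\star$ lies in $W$. Every $w\in W$ has $\ell(w)\ge\ell(w^\star)-1-\Lambda$, and hence $\mathbb E_\mu D_w\le2\Lambda/n$.

The total variation between $p_w$ and $p^\star$ at $x$ is at most $\sqrt{D_w(x)}$. A stepwise coupling therefore gives
$$|J_w(\pi_E,f)-J(\pi_E,f)|\le H^2\sqrt{2\Lambda/n}\quad\text{for all }w\in W.$$
So the expert, and hence the output, has objective at least $-O(H/T)$. Finally, $p_{w^\circ}$ is within total variation $1/n$ of $p^\star$ everywhere, so $|J_{w^\circ}-J|\le H^2/n$ for every policy. The expected gap is thus $O(H/T)$. Take $T$ of order $H/\varepsilon$. ∎

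### A.3 Proof of Lemma 3.6

First make crashes occur exactly when a trap is sprung. The experiment has $\mathrm{poly}(d)$ steps, so this changes its law by at most $\mathrm{poly}(d)e^{-\lambda}$.

The learner may decide adaptively when to end a deployment. To handle this, generate the target episode $(r,e)$ as soon as the $r$-th policy is chosen, whether or not it is later used. This only enlarges the event. Given the policy and the MDP, the target episode is independent of the other episodes in its deployment.

Next consider the *disarmed* experiment, in which gate $j$ has no traps, and couple it with the original. Demonstrations agree in the two experiments, because the expert springs no traps. On the event in the lemma, the earlier deployments also agree, and therefore so do the $r$-th policy and the target episode. It thus suffices to bound the probability that, in the disarmed experiment, the target episode crosses gate $j$ and would have sprung none of its traps.

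Let $Z$ count the steps of this crossing at which the action differs from the plaintext. The disarmed run is independent of $\theta_{j,1},\dots,\theta_{j,L}$. Conditional on the run, the probability of avoiding all these traps is exactly $(1-1/|I|)^Z$. When $Z\ge L/4$, this is at most $e^{-\lambda}$.

It remains to bound the probability of a crossing with $Z<L/4$. A circuit of size $\mathrm{poly}(d)$ can simulate the disarmed experiment from the public key of gate $j$:

- It generates the keys and traps of all other gates itself.
- At gate $j$, it draws the plaintexts and encrypts them.
- It uses those plaintexts as the expert's actions and to compute $Z$.

Now replace the target episode's $L$ ciphertexts at gate $j$, one at a time, by encryptions of $0$. Continue to compute $Z$ from the original plaintexts. By the security property, this changes the probability by at most $L2^{-\lambda^\gamma}$.

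After the replacement, the plaintexts are independent of the actions. Given a crossing, $Z$ is therefore $\mathrm{Binomial}(L,1/2)$, and Hoeffding's inequality gives $\Pr[Z<L/4]\le e^{-L/8}$.

The event in the lemma thus has probability at most
$$\mathrm{poly}(d)\,e^{-\lambda}+L2^{-\lambda^\gamma}+e^{-L/8},$$
which is negligible. ∎

### A.4 Proof of Lemma 3.7

Write $D=D_{\bar w}$. Since $\ell(\bar w)\ge\ell(w^\star)-2$, Lemma A.1 gives $\mathbb E_\mu D\le\Lambda/n$ with probability at least $1-1/T$. Condition on any $\bar w$ with this property.

**Validity of the widths.** Fix $(x,y,y')$ and let
$$\zeta=\langle\bar w-w^\star,\psi\rangle=\log\frac{\bar p(y\mid x)}{p^\star(y\mid x)}-\log\frac{\bar p(y'\mid x)}{p^\star(y'\mid x)}.$$
One of the two logarithms has magnitude at least $|\zeta|/2$. At that outcome,
$$\big|\sqrt{\bar p}-\sqrt{p^\star}\big|\ge\sqrt{\bar m}\,\big(1-e^{-|\zeta|/4}\big)\ge\tfrac15\sqrt{\bar m}\,\min\{1,|\zeta|\}.$$
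Since $|\zeta|\le2B$, it follows that $\bar m\,\zeta^2\le100B^2D(x)$.

Hence the independent variables $X_i=\langle\bar w-w^\star,z_i\rangle^2$ lie in $[0,4B^2]$ and have mean at most $100B^2\Lambda/n$. The bound $e^t\le1+2t$ on $[0,1]$ gives
$$\mathbb E\exp\Big(\sum_iX_i/(4B^2)\Big)\le e^{50\Lambda}.$$
By Markov's inequality, with probability at least $1-1/T$,
$$\|\bar w-w^\star\|_\Sigma^2\le4B^2+200B^2\Lambda+4B^2\log T\le\beta^2.$$
Let $\mathcal E$ be the event that this inequality and $\mathbb E_\mu D\le\Lambda/n$ both hold. On $\mathcal E$, Cauchy–Schwarz gives $|\zeta|\le\omega$ everywhere.

**Size of the widths.** Considering whichever of $y,y'$ has the smaller probability under $\bar p$ gives
$$m^\star\le\big(\sqrt{\bar m}+\sqrt D\big)^2\le2\bar m+2D.$$
Let $z$ be an independent copy of the $z_i$. Then
$$\rho\le2K^2\beta^2\,\mathbb E_z\|z\|^2_{\Sigma^{-1}}+2K^2\,\mathbb E_\mu D.$$

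Since $\|z\|^2_{\Sigma^{-1}}\le1$, the Sherman–Morrison formula gives $\|z\|^2_{\Sigma^{-1}}\le2\|z\|^2_{(\Sigma+zz^\top)^{-1}}$. In the latter norm, the squared lengths of $z,z_1,\dots,z_n$ are exchangeable and sum to at most $d$. So $\mathbb E\|z\|^2_{\Sigma^{-1}}\le2d/n$, and
$$\mathbb E[\rho\mathbf 1_{\mathcal E}]\le\frac{4K^2\beta^2d+2K^2\Lambda}n\le\frac{5K^2\beta^2d}n\le\frac1{KH^2T^2}.\qquad∎$$

### A.5 Proof of Lemma 3.8

Suppress $x$, and let $r(y)=p^\star(y)/p^\star(Y)$ for $y\in Y$. On $\mathcal E$, the $y'$ term in the denominator of (2) lies between $r(y')/r(y)$ and $e^{2\omega(y,y')}r(y')/r(y)$. Therefore
$$1\le\frac{r(y)}{\hat p(y)}\le\sum_{y'\in Y}r(y')\,e^{2\omega(y,y')}\qquad(y\in Y).\tag{4}$$

Define an auxiliary halting model by $\tilde p(y)=p^\star(Y)\,\hat p(y)$. It has two equivalent descriptions.

- **(i)** Run the true MDP. Stop at a surprise, and otherwise continue with probability $\hat p(y)/r(y)$.
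- **(ii)** Run $\hat p$. At each step, before drawing the outcome, make an extra stop with probability $1-p^\star(Y)$.

Rewards are nonnegative, so $J_{\tilde p}\le J$ and $J_{\tilde p}\le J_{\hat p}$.

**The learner.** By (ii), $J_{\hat p}(\pi,f)-J_{\tilde p}(\pi,f)$ is at most $H$ times the probability of an extra stop. That probability is
$$\sum_{h=1}^H\mathbb E_{\tilde p,\pi}\Big[\mathbf 1\{\text{running at }h\}\,\big(1-p^\star(Y(x_h)\mid x_h)\big)\Big].$$
The same sum is the probability that process (i) is stopped by a surprise, which is at most $\Pr_\pi[\text{surprise}]$. Together with $J\ge J_{\tilde p}$, this proves the first inequality.

**The expert.** By (i), $J(\pi_E,f)-J_{\tilde p}(\pi_E,f)$ is at most $H$ times the probability of stopping. Stops at surprises or doubts contribute at most $\Pr_{\pi_E}[\text{surprise or doubt}]$ to that probability.

At any other step, $\omega(y,y')\le1$ for all $y'\in Y$. By (4) and the bound $e^{2t}-1\le7t$ on $[0,1]$, the stopping probability at that step is
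$$1-\frac{\hat p(y)}{r(y)}\le\frac{r(y)}{\hat p(y)}-1\le7\sum_{y'\in Y}r(y')\min\{1,\omega(y,y')\}.$$
For $y,y'\in Y$ we have $p^\star(y)\,r(y')\le m^\star(y,y')$. Averaging over $y\sim p^\star$ and summing over time, these other steps contribute at most
$$7H\,\mathbb E_\mu\sum_{y,y'}m^\star\min\{1,\omega\}\le7H\sqrt{K\rho}.$$
The last step uses Cauchy–Schwarz and $\sum_{y,y'}m^\star\le K$. Together with $J_{\hat p}\ge J_{\tilde p}$, this proves the second inequality. ∎
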